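# Optimal Concept Removal Against All Adversaries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear concept-removal methods such as LEACE and SPLINCE are efficient and provably optimal, but they only stop linear adversaries. Stopping every adversary with a small edit has been conjectured to be intractable when the data-generating process is unknown. We give a polynomial-time approximation scheme for this problem on a nonparametric class of distributions: the embedding density is an unknown, log-smooth, log-Lipschitz perturbation of a strongly log-concave density, and the label probabilities satisfy a weak smoothness condition. For each fixed $\varepsilon$, the algorithm uses samples and time polynomial in the dimension. It matches, up to an additive $\varepsilon$, every eraser of bounded distortion, simultaneously in distortion, leakage to unbounded adversaries, task covariance, loss of a frozen head, and joint law with the task. The error in distortion is $\varepsilon$ for the whole vector, not per coordinate. We also prove that the degree of the polynomial must grow as $\varepsilon\to0$.

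## 1 Introduction

Embeddings computed by neural networks mix information that a task needs with information that a user wants removed. Post-hoc concept removal edits an embedding so that the unwanted concept cannot be recovered. LEACE (Belrose et al., 2023) finds the affine edit of least squared distortion that defeats linear classifiers. SPLINCE (Holstege et al., 2025) solves the same problem while keeping the covariance between the embedding and a task label fixed.

Holstege et al. point to two gaps. Their method is not expected to stop nonlinear models, and they leave open whether preserving covariance controls the task loss in general. The first gap can be total. If $X$ is standard Gaussian in $\mathbb R^d$ and the concept is $\mathbf 1\{|X|^2>d\}$, then $X$ is already linearly guarded, although it determines the concept. Belrose et al. conjectured that a nondestructive edit against general adversaries is intractable unless the data-generating process is known.

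The obstacle is that guarding against all adversaries means matching high-dimensional distributions in total variation. An empirical distribution is at total variation distance one from the truth, so independence cannot simply be imposed on the sample.

In this paper we overcome this obstacle for a nonparametric class of distributions. We show that the problem reduces, up to any fixed error, to a convex program over polynomials whose degree does not depend on the dimension. The program can be written down from samples without estimating the density, and its solution defines the edit as an explicit random walk. This gives nonlinear versions of LEACE and SPLINCE that are optimal up to $\varepsilon$ among all randomized maps. It also attains the best task accuracy compatible with a given level of leakage.

## 2 Related work

**Nonlinear concept removal:** erasers trained against one kernel need not transfer to another (Ravfogel et al., 2022). Akbari et al. (2026) obtain strong empirical erasure with an iterative kernel method. Simai et al. (2026) prove that exact reconstruction and population-level independence suffice for perfect guardedness, and note that their guarantees do not cover the training procedure. Basu Roy Chowdhury et al. (2025) determine information-theoretic limits for finitely supported representations.

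**Fair representations:** when the concept is available at test time, optimal repair is a Wasserstein barycenter problem (Gordaliza et al., 2019). Finite-sample certificates against all adversaries have been obtained by adding noise (Gitiaux and Rangwala, 2021) or by quantizing to a few cells (Jovanović et al., 2023). We know of no earlier algorithm that combines polynomial complexity in the dimension, all adversaries and near-optimal distortion on a nonparametric class.

**Tools that we build on:** our program is a multi-species version of the transport formulation of Benamou and Brenier (2000). Regularizing a transport path before discretizing it is standard in fixed dimension (Lavenant, 2019), as is approximating a drift by a lattice walk (Kushner and Dupuis, 2001). Dimension-free polynomial approximation under strongly log-concave laws is due to Bizeul and Klartag (2026), building on Klartag and Putterman (2023). Related arguments appear in Chandrasekaran et al. (2026) and in arXiv:2612.27425. Our Lemma 1 adapts this method using estimates of Brigati and Pedrotti (2024), and we claim no novelty for it. Our contribution is the dimension-free reduction from erasers to polynomial programs and back.

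## 3 Theory

Let $X\in\mathbb R^d$, $d\ge2$, be a centered embedding with law $\mu$. Let $Y\in\mathcal Y$ be a one-hot task label and $Z\in\mathcal Z$ a concept label, with $m=|\mathcal Y||\mathcal Z|$ finite. Write $\eta(x)\in\mathbb R^m$ for the conditional law of $(Y,Z)$ given $X=x$. We use $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2(\mu)$ norm and $\|\cdot\|_1$ for the $L^1(\mu)$ norm.

For $\Lambda\ge1$, we call the law of $(X,Y,Z)$ **$\Lambda$-regular** if two conditions hold.

- **(A1)** $\mu$ has a smooth density $\rho=e^{-V}$ with $-\Lambda I\preceq\nabla^2V\preceq\Lambda I$. Moreover $V=U+H$, where $U-|x|^2/(2\Lambda)$ is convex and $H$ is $\Lambda$-Lipschitz.
- **(A2)** For every $s\in(0,1]$ there is a function $\eta_s$ with $\|\eta-\eta_s\|\le s$ and $\|\nabla\eta_s\|\le\Lambda/s$.

For example, the class-conditional densities may be $e^{-U-H_{yz}}$, where $U$ is an unknown smooth potential with Hessian bounded above and below by positive constants, and the $H_{yz}$ are unknown smooth functions with bounded gradient and Hessian. These functions may depend on all coordinates, and $\mu$ may be multimodal. Condition (A2) also covers deterministic labels whose boundary has $t$-neighborhoods of measure $O(t)$, such as halfspaces and the example in Section 1.

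An **eraser** is any randomized map $X\mapsto R\in\mathbb R^d$. It sees neither label. A **head** is a known matrix $W$ with $|W|\le\Lambda$ and a known loss $\ell(v,y)\in[0,1]$ that is 1-Lipschitz in $v$. We score an eraser by five criteria:

$$
\begin{aligned}
\mathrm{Dist}&=\mathbb E|R-X|^2,\\
\mathrm{Leak}&=\mathrm{TV}\big(\mathrm{Law}(R,Z),\ \mathrm{Law}(R)\otimes\mathrm{Law}(Z)\big),\\
\mathrm{CovErr}&=|\mathrm{Cov}(R,Y)-\mathrm{Cov}(X,Y)|,\\
\mathrm{Loss}&=\mathbb E\,\ell(WR,Y),\\
\mathrm{Drift}&=\mathrm{TV}\big(\mathrm{Law}(R,Y),\ \mathrm{Law}(X,Y)\big).
\end{aligned}
$$

If $\mathrm{Leak}\le\varepsilon$, no classifier predicts $Z$ from $R$ with accuracy more than $\varepsilon$ above the majority rule. The condition $\mathrm{CovErr}=0$ is the range constraint of SPLINCE. If $\mathrm{Drift}\le\varepsilon$, the expected $[0,1]$-valued task loss of every frozen downstream model changes by at most $\varepsilon$.

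An eraser **meets** a budget $t\in[0,\infty]^5$ if its criteria are at most $t_1,\dots,t_5$, respectively.

### 3.1 Optimal erasure against all adversaries

**Theorem 1.** *Fix $\Lambda,D\ge1$, $m$ and $\varepsilon\in(0,1)$. There are a constant $C=C(\Lambda,D,m,\varepsilon)$ and an algorithm with the following property. The input is a head, a budget $t$ with $t_1\le D$, a number $\delta\in(0,1/2)$, and i.i.d. samples from an unknown $\Lambda$-regular law in any dimension $d$. The algorithm uses at most $(d/\delta)^C$ samples and operations. It returns either an eraser or "infeasible", and with probability at least $1-\delta$:*

1. *if some eraser meets $t$, then an eraser is returned;*
2. *any returned eraser meets $(t_1+\varepsilon,\dots,t_5+\varepsilon)$.*

*Applying the eraser takes at most $d^C$ operations. For fixed $\Lambda,D,m$, one can take $C\le\exp((2/\varepsilon)^{O(1)})$.*

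Appendix A.2 contains the proof. Operations are real arithmetic, square roots, random draws and evaluations of $\ell$. The competing eraser in part 1 is unrestricted. It may know the distribution, be discontinuous, and take unlimited time.

### 3.2 Consequences for distortion and task accuracy

The exponent depends on the distortion budget. The next result shows that a budget independent of $d$ always suffices for erasure. Put $D_0=C_\Lambda m\log(2m/\varepsilon)$, where $C_\Lambda$ is large enough and depends only on $\Lambda$.

**Corollary 1.** *For a $\Lambda$-regular law, each of the following can be learned with the complexity and confidence of Theorem 1.*

*(a) Nonlinear LEACE: an eraser with $\mathrm{Leak}\le\varepsilon$ and $\mathrm{Dist}\le\min(D^*,D_0)+\varepsilon$. Here $D^*$ is the infimum of $\mathrm{Dist}$ over all erasers whose output is independent of $Z$.*

*(b) Nonlinear SPLINCE: an eraser with $\mathrm{Leak}\le\varepsilon$, $\mathrm{CovErr}\le\varepsilon$ and $\mathrm{Dist}\le D^{**}+\varepsilon$, provided $D^{**}\le D$. Here $D^{**}$ is the same infimum under the additional constraint $\mathrm{CovErr}=0$.*

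*(c) Optimal accuracy: given $\lambda\ge0$ and $d\ge|\mathcal Y|$, an eraser with $\mathrm{Leak}\le\lambda+\varepsilon$ and $\mathrm{Dist}\le D_0$, on whose output a fixed linear classifier has task error at most $\mathrm{err}^*(\lambda)+\varepsilon$. Here $\mathrm{err}^*(\lambda)$ is the infimum of the task error over all erasers with $\mathrm{Leak}\le\lambda$, of any distortion, followed by any classifier.*

For whitened embeddings the total variance is $d$. The edit in (a) therefore costs a fraction $O(1/d)$ of it, the same order as LEACE.

A small amount of noise removes every assumption on the labels.

**Corollary 2.** *Let $X_0$ be centered and 1-strongly log-concave, and let $Y,Z$ depend on $X_0$ in any way. Let $G$ be an independent standard Gaussian and $0<\sigma\le1$. Then $(X_0+\sigma G,Y,Z)$ is $(2/\sigma^2)$-regular. In particular, for fixed $\sigma,\varepsilon,m$, one can learn in polynomial time an eraser of $X_0$ with $\mathrm{Leak}\le\varepsilon$ and $\mathrm{Dist}\le(1+o(1))\sigma^2d$.*

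Both corollaries are proved in Appendix A.3.

### 3.3 How does the algorithm work?

Each input first receives a random tag that approximates its label probabilities. It then suffices to control the law of the output within each tag. We describe the motion of a tag by a density $f_t$ and a flux $j_t$, both *relative to the unknown law $\mu$*. They satisfy

$$\partial_tf_t=\nabla^*j_t,\qquad \nabla^*j=-\operatorname{div}j+\nabla V\cdot j .$$

All five criteria are expressed or bounded by convex functionals of $(f,j)$. Three facts make this useful.

1. **Low degree suffices.** Passing a competitor through a short Langevin flow makes $f$ and $j$ smooth, with dimension-free bounds. They can then be replaced by polynomials. The flow is applied to both ends of the edit and is used only in the analysis.
2. **The equation can be checked from samples.** For a test polynomial $\varphi$, the identity $\mathbb E[\varphi\nabla^*j]=\mathbb E[\nabla\varphi\cdot j]$ eliminates $V$. A residual that passes all tests of a sufficiently large constant degree is small in $L^2(\mu)$.
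3. **An approximate solution can be realized.** A random walk on a fine grid follows the flux. Markov kernels contract total variation, so its errors add up without being amplified.

### 3.4 Must the exponent depend on the accuracy?

It must, even if $\mu$ is known and there is no task.

**Theorem 2.** *For every odd $k$ and $D\ge1$ there is $c>0$ such that the following holds for large $d$. Suppose that, for every 3-regular law with $X\sim\mathcal N(0,I_d)$ and binary $Z$, an algorithm returns with probability at least $1/2$ an eraser with $\mathrm{Dist}\le D$ and $\mathrm{Leak}\le1/(10\sqrt k)$. Then it uses at least $c\,d^{k/2}$ samples.*

The proof is in Appendix A.4. The exponent in Theorem 1 is therefore at least of order $\varepsilon^{-2}$ at the budget $D_0$.

## 4 Discussion and Limitations

Theorem 1 establishes polynomial complexity, but its exponent is far too large for practice. There is an exponential gap between it and the exponent in Theorem 2.

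The constant $\Lambda$ must not grow with $d$, and we have not tested whether trained embeddings are regular. Our results show that the data-generating process need not be known on this class. They do not refute the conjecture of Belrose et al. for worst-case distributions.

The guarantees hold up to $\varepsilon$ and concern one release of each embedding. Repeated releases with fresh randomness, or side information about the input, may reveal more.

## 5 Conclusion

On a nonparametric class of high-dimensional distributions, a concept can be hidden from every adversary in polynomial time, at essentially the least possible distortion. Task covariance, the loss of a frozen head and the joint law with the task all fit into the same convex program. The main open problem is whether the exponent can be made polynomial in $1/\varepsilon$.

## A Proofs of theorems

### A.1 Polynomials under a regular law

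Let $\mathcal P_k$ be the polynomials of degree at most $k$, and $\Pi_k$ the orthogonal projection onto them in $L^2(\mu)$. The operator $\nabla^*$ is the adjoint of $\nabla$. Put $\mathcal L=\nabla^*\nabla$, $P_\tau=e^{-\tau\mathcal L}$ and $\|f\|_{H^1}^2=\|f\|^2+\|\nabla f\|^2$. Expectations of functions of $x$ are taken under $\mu$. The density $\rho$ has Gaussian decay and $\nabla V$ grows at most linearly, so polynomials can be integrated by parts.

We use Theorems 1.3 and 1.4 of Brigati and Pedrotti (2024). Let $\nu\propto e^{-U-H}$, where $U$ is $\alpha$-strongly convex and $H$ is $L$-Lipschitz. Let $\gamma_s$ be the $\mathcal N(0,sI)$ density.

- **(BP1)** $-\nabla^2\log(\nu*\gamma_s)\succeq\big(s^{-1}-s^{-2}(\sigma+L\sigma^2)^2\big)I$, where $\sigma^2=(\alpha+1/s)^{-1}$.
- **(BP2)** $\nu$ is the image of the standard Gaussian under a map with Lipschitz constant $\alpha^{-1/2}\exp(L^2/(2\alpha)+2L/\sqrt\alpha)$.

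**Lemma 1.** *There is $C_J=C_J(\Lambda)\ge1$ such that $\|f-\Pi_kf\|^2\le C_J\|\nabla f\|^2/(k+1)$ for all $f\in H^1$ and $k\ge0$.*

*Proof.* Rescale so that $\alpha=1$, and put $c=e^{-4L-L^2}$. By density, take $f\in C_c^\infty$. Suppose $h=f-\Pi_kf\ne0$. Let $X_s=X+\sqrt sG$ have law $\mu_s$, density $e^{-V_s}$ and operator $\mathcal L_s$. Define

$$h_s(y)=\mathbb E[h(X)\mid X_s=y],\qquad N(s)=\int h_s^2\,d\mu_s,\qquad I(s)=\int|\nabla h_s|^2\,d\mu_s,$$

and define $f_s$ likewise. Gaussian convolution is injective, so $N>0$. Proposition 2.3 and equations (32)–(33) of Klartag and Putterman (2023) give

$$N'=-I,\qquad I'=-\int(\mathcal L_sh_s)^2d\mu_s-\int\nabla h_s\cdot\nabla^2V_s\nabla h_s\,d\mu_s .$$

They are stated there for log-concave laws. Their derivation only uses that $\mu$ has all moments and that $h\sqrt\rho$ decays faster than every exponential, and both hold here.

By (BP1), $\nabla^2V_s\succeq(1+s)^{-1}-\omega(s)$, where

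$$\omega(s)=2Ls^{-1/2}(1+s)^{-3/2}+L^2(1+s)^{-2},\qquad\int_0^\infty\omega=4L+L^2 .$$

Cauchy–Schwarz gives $I^2\le N\int(\mathcal L_sh_s)^2d\mu_s$. Hence $Q=(1+s)I/N$ satisfies $Q'\le\omega Q$, and $Q(s)\ge c\,Q(s')$ whenever $s'\ge s$.

Since $X$ is centered, Jensen's inequality gives $e^{-V_s}\ge\gamma_s\,e^{-\mathbb E|X|^2/(2s)}$. With $X'$ an independent copy of $X$, it follows that

$$N(s)\le e^{\mathbb E|X|^2/(2s)}\,\mathbb E\big[h(X)h(X')e^{X\cdot X'/s}\big]=O(s^{-k-1})\qquad(s\to\infty).$$

The last step uses $h\perp\mathcal P_k$, and its constant may depend on $d$. Because $(\log N)'=-Q/(1+s)$, we get $\limsup_{s\to\infty}Q(s)\ge k+1$. Thus $Q\ge2\theta:=c(k+1)$ everywhere, and $N(s)\le(1+s)^{-2\theta}\|h\|^2$. Integration by parts then gives $\int_0^\infty I(s)(1+s)^\theta ds\le2\|h\|^2$.

By (BP2), the conditional law of $X$ given $X_s$ has Poincaré constant at most $s/(c(1+s))$. Since $\nabla f_s=s^{-1}\mathrm{Cov}(X,f(X)\mid X_s)$, this yields $\|\nabla f_s\|_{L^2(\mu_s)}\le\|\nabla f\|/(c(1+s))$. Finally, $\int f_sh_s\,d\mu_s$ tends to $\langle f,h\rangle=\|h\|^2$ as $s\to0$, and to zero as $s\to\infty$. Polarizing $N'=-I$, we obtain

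$$\|h\|^2=\int_0^\infty\!\!\int\nabla f_s\cdot\nabla h_s\,d\mu_s\,ds\le\frac{\|\nabla f\|}{c}\int_0^\infty\frac{\sqrt{I(s)}}{1+s}\,ds\le\frac{\|\nabla f\|\,\|h\|}{c}\sqrt{\frac2{1+\theta}}.\qquad\square$$

**Lemma 2.** *(i) Every vector field $J\in H^1$ satisfies $\|\nabla^*J\|^2\le\|\nabla J\|^2+\Lambda\|J\|^2$.*

*(ii) For $q\in\mathcal P_k$ and $J\in\mathcal P_k^d$,*

$$\|\nabla q\|\le\sqrt{\Lambda k}\,\|q\|,\qquad\|\mathcal Lq\|\le\Lambda k\|q\|,\qquad\|\nabla\nabla^*J\|\le\Lambda(k+1)\|J\|.$$

*(iii) On $\mathcal P_k$, the norm $\|q\|$ and the Euclidean norm of the monomial coefficients agree up to a factor $d^{C(k,\Lambda)}$.*

*Proof.* Direct differentiation gives

$$\partial_l\nabla^*J=\nabla^*\partial_lJ+(\nabla^2V\,J)_l.\tag{1}$$

Pairing with $J$ yields $\|\nabla^*J\|^2=\mathbb E\sum_{i,l}\partial_iJ_l\,\partial_lJ_i+\mathbb E[J\cdot\nabla^2V\,J]$. This proves (i), first for smooth compactly supported $J$ and then by density.

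For (ii), use induction on $k$. Part (i) and the bound in degree $k-1$ give $\|\mathcal Lq\|\le\sqrt{\Lambda k}\|\nabla q\|$. Combined with $\|\nabla q\|^2=\langle q,\mathcal Lq\rangle$, this proves the first two bounds. They imply $\sum_l\|\nabla^*\partial_lJ\|^2\le(\Lambda k)^2\|J\|^2$, so (1) gives the third.

For (iii), centering and (BP2) bound the moments of each coordinate independently of $d$. This bounds $\|q\|$ in terms of the coefficients. Conversely, Taylor's formula gives

$$\partial^\alpha q(0)=\sum_\kappa\mathbb E\big[\partial^{\alpha+\kappa}q(X)(-X)^\kappa\big]/\kappa!\,,$$

and we apply Cauchy–Schwarz and (ii). $\square$

The continuity equation contains a derivative of the flux, so we need approximation in $H^1$. We obtain it by a greedy iteration.

**Lemma 3.** *For $s\in(0,1)$ there is $k\le(2/s)^{C(\Lambda)}$ such that every $f$ in the domain of $\mathcal L$ has some $q\in\mathcal P_k$ with $\|f-q\|_{H^1}\le s\|(1+\mathcal L)f\|$. The same holds for vector-valued $f$.*

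*Proof.* Write $[f]_1=\|f\|_{H^1}$ and $[f]_2=\|(1+\mathcal L)f\|\ge[f]_1$. Constants here depend only on $\Lambda$.

Let $n$ be a power of two and $q=\Pi_nf$. By Lemma 1, $(\Pi_{2^i}-\Pi_{2^{i-1}})f$ has norm at most $C2^{-i/2}[f]_1$. Applying Lemma 2(ii) to these pieces and to $\Pi_1f$, and summing, gives $[q]_2\le C\sqrt n\,[f]_1$. Therefore

$$[q]_1^2=\langle q,f\rangle_{H^1}+\langle(1+\mathcal L)q,q-f\rangle\le[q]_1[f]_1+C[f]_1^2 .$$

Now let $n$ be the least power of two that is at least $4C_J[f]_2^2/[f]_1^2$. For some $C_1\ge1$ we then have $[q]_1\le C_1[f]_1$ and $[q]_2\le C_1[f]_2$. Also,

$$\langle q,f\rangle_{H^1}=[f]_1^2-\langle f-q,(1+\mathcal L)f\rangle\ge\tfrac12[f]_1^2 .$$

The remainder $\tilde f=f-q/(2C_1^2)$ thus satisfies

$$[\tilde f]_1^2\le\Big(1-\frac1{4C_1^2}\Big)[f]_1^2,\qquad[\tilde f]_2\le2[f]_2 .$$

Repeat on the remainder until its $H^1$ norm is at most $s[f]_2$. This takes $r\le C\log(2/s)$ rounds, and each uses degree at most $8C_J4^r/s^2$. For vector-valued $f$, apply this to each coordinate and sum the squares. $\square$

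### A.2 Proof of Theorem 1

In this section $O(\cdot)$ hides absolute constants, and $C$ denotes constants depending only on $\Lambda,D,m,\varepsilon$. We prove the theorem with error $O(\varepsilon)$, which suffices. Put

$$B=D/\varepsilon,\qquad\xi=\varepsilon/B^2 .$$

**Step 1: Replacing the labels by tags.** By (A2) and Lemma 1,

$$\|\eta-\Pi_{k_0}\eta\|\le s+\sqrt{C_J/k_0}\,\Lambda/s\le2s$$

for $k_0\ge C_J\Lambda^2/s^4$. The coefficients of $\Pi_{k_0}\eta$ solve the least-squares normal equations. Their Gram matrix has eigenvalues in $[d^{-C},d^C]$ by Lemma 2(iii). By Chebyshev's inequality, $(d/\delta)^C$ samples therefore give a polynomial $q$ with $\|q-\Pi_{k_0}\eta\|\le s$, with probability $1-\delta/2$. Condition on this event.

Let $\hat\eta(x)$ be the Euclidean projection of $q(x)$ onto the probability simplex. Then $\|\hat\eta-\eta\|\le3s$ and $\|\nabla\hat\eta\|\le2\sqrt{\Lambda k_0}$.

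Given $X$, draw $N_0$ independent labels from $\hat\eta(X)$, and let the **tag** $\beta$ be their empirical distribution. It takes at most $(N_0+1)^m$ values $b$. Each $g_b(x)=\mathbb P(\beta=b\mid X=x)$ is a fixed polynomial in $\hat\eta(x)$. With $s=\xi/(6\sqrt m)$ and $N_0=\lceil4m/\xi^2\rceil$,

$$\mathbb E\sum_{y,z}|\beta_{yz}-\eta_{yz}(X)|\le\xi,\qquad\sum_b\|\nabla g_b\|\le C,\qquad\sum_bb\,g_b=\hat\eta .$$

Draw surrogate labels $(Y',Z')$ from $\beta$, using fresh randomness. Suppose $R$ is a randomized function of $(X,\beta)$ with $|R-X|\le B$. Given $(X,\beta,R)$, the true and surrogate labels have laws $\eta(X)$ and $\beta$. They can thus be coupled to disagree with overall probability at most $\xi$. Exchanging them alters each criterion by $O(B\xi)=O(\varepsilon)$.

Any eraser with $\mathrm{Dist}\le D$ can be made to satisfy $|R-X|\le B$, by returning $X$ when this fails. That event has probability at most $D/B^2$ and contributes at most $D/B$ to $\mathbb E|R-X|$. So no criterion increases by more than $O(\varepsilon)$. From now on we use the surrogate labels and such bounded edits.

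**Step 2: The convex program.** Let $p=\mathbb E\beta$. A dot denotes summation over an index, and $b_Y=(b_{y\bullet})_y$. For $f\in\mathbb R$ and $j\in\mathbb R^d$, define

$$A(f,j)=\sup_{|v|\le B}\big(2v\cdot j-|v|^2f\big).$$

This function is nonnegative, convex and nonincreasing in $f$. It is $B^2$-Lipschitz in $f$ and $2B$-Lipschitz in $j$.

For integers $T,k$ and $K\ge k$, a **plan** $\pi$ consists of polynomials $f_i^b\in\mathcal P_k$ for $0\le i\le T$ and $j_i^b\in\mathcal P_k^d$ for $1\le i\le T$. Put

$$u_{yz}=\sum_bb_{yz}f_T^b,\qquad m_b=\frac1T\sum_i\mathbb Ej_i^b,\qquad e_i^b=f_i^b-f_{i-1}^b-\frac1T\nabla^*j_i^b .$$

The five criteria of a plan are

$$
\begin{aligned}
\mathrm{Dist}(\pi)&=\frac1T\sum_{b,i}\mathbb E\,A\big(\min(f_{i-1}^b,f_i^b),j_i^b\big),\\
\mathrm{Leak}(\pi)&=\frac12\sum_z\|u_{\bullet z}-p_{\bullet z}u_{\bullet\bullet}\|_1,\\
\mathrm{CovErr}(\pi)&=\Big|\sum_bm_b(b_Y-p_Y)^\top\Big|,\\
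\mathrm{Loss}(\pi)&=\sum_y\mathbb E\big[\ell(WX,y)\,u_{y\bullet}(X)\big],\\
\mathrm{Drift}(\pi)&=\frac12\sum_y\|u_{y\bullet}-\hat\eta_{y\bullet}\|_1 .
\end{aligned}
$$

Let $\mathrm{Size}(\pi)$ be the largest of the norms $\|f_i^b\|$ and $\|j_i^b\|$. Writing $f_-$ for the negative part, let

$$\mathrm{Err}(\pi)=\sum_b\Big(\|f_0^b-g_b\|_1+\sum_{i=1}^T\|\Pi_Ke_i^b\|+\sum_{i=0}^T\|(f_i^b)_-\|_1\Big).$$

All seven functionals are convex in the coefficients of $\pi$.

**Step 3: From erasers to plans.**

**Lemma 4.** *There are $T,k,M\le C$ with the following property. If some eraser meets $t$, then some plan has criteria at most $t+O(\varepsilon)$, $\mathrm{Size}\le M$, and $\mathrm{Err}\le2\xi$ for every $K$.*

*Proof.* By Step 1, we may assume that $\Delta=R-X$ has $|\Delta|\le B$ and that $R$ meets $t+O(\varepsilon)$ for the surrogate labels. Choose $\tau\le1/\Lambda$, depending only on the fixed parameters, so that

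$$\Lambda B^2(e^{4\Lambda\tau}-1)\le\varepsilon,\qquad2\Lambda\sqrt\tau\le\varepsilon,\qquad\sqrt{2\tau}\sum_b\|\nabla g_b\|\le\xi.\tag{2}$$

*A smoothed path.* Let $\Phi_s(x)$ solve $d\Phi_s=-\nabla V(\Phi_s)\,ds+\sqrt2\,d\mathsf B_s$ from $x$, with one independent Brownian motion for all $x$. Its transition semigroup is $P_s$, which is reversible for $\mu$. The flow is $C^1$ in $x$, and $\|\nabla\Phi_s-I\|_{\rm op}\le e^{\Lambda s}-1$. For $r\in[0,1]$, put $S_r=\Phi_{2\tau}(X+r\Delta)$. Then

$$|\dot S_r-\Delta|\le(e^{2\Lambda\tau}-1)|\Delta|.\tag{3}$$

Define densities and fluxes by

$$f^b(r)\,\mu=\mathbb P(S_r\in\cdot\,,\ \beta=b),\qquad j^b(r)\,\mu=\mathbb E[\dot S_r;\ S_r\in\cdot\,,\ \beta=b].$$

*Regularity.* We show that these exist and satisfy

$$\|(1+\mathcal L)f^b(r)\|,\ \|(1+\mathcal L)j^b(r)\|\le M_1\tag{4}$$

for some $M_1\le C$. We first need a Harnack inequality of the type due to Wang (1997):

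$$\big(P_\tau\varphi(x+v)\big)^2\le e^{2B^2/\tau}P_\tau(\varphi^2)(x)\qquad(|v|\le B).$$

Here is the coupling proof (Arnaudon et al., 2006). The process $\Phi_s(x)+(1-s/\tau)v$ starts at $x+v$ and ends at $\Phi_\tau(x)$. It solves the Langevin equation with an extra drift of norm at most $2B/\tau$. The Girsanov density removing this drift has second moment at most $e^{2B^2/\tau}$, and Cauchy–Schwarz gives the inequality.

Define $\bar f,\bar j$ like $f^b(r),j^b(r)$, with $\tau$ in place of $2\tau$. The Harnack inequality gives $\mathbb E|\varphi(\Phi_\tau(X+r\Delta))|\le e^{B^2/\tau}\|\varphi\|$. By duality, $\bar f$ exists and $\|\bar f\|\le e^{B^2/\tau}$. Also $|\bar j|\le e^{\Lambda\tau}B\bar f$.

Let $\mathcal H=\mathcal L+\nabla^2V$ act on vector fields. It is self-adjoint and bounded below by $-\Lambda$. The Feynman–Kac formula reads

$$e^{-\tau\mathcal H}J(x)=\mathbb E\big[\nabla\Phi_\tau(x)^\top J(\Phi_\tau(x))\big].$$

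Indeed, both sides solve the operator equation $F_\tau=P_\tau-\int_0^\tau F_s\,\nabla^2V\,P_{\tau-s}\,ds$, which has a unique locally bounded solution. The Markov property, the chain rule and self-adjointness now give $f^b(r)=P_\tau\bar f$ and $j^b(r)=e^{-\tau\mathcal H}\bar j$. Since $\mathcal H-\mathcal L$ has norm at most $\Lambda$, the spectral theorem proves (4).

Differentiating $\mathbb E[\varphi(S_r);\beta=b]$ for $\varphi\in C_c^\infty$ gives

$$f^b(r')-f^b(r)=\int_r^{r'}\nabla^*j^b(s)\,ds.\tag{5}$$

By Lemma 2(i), $r\mapsto f^b(r)$ is $\sqrt\Lambda M_1$-Lipschitz in $L^2(\mu)$.

*Discrete time.* Set $f_i^b=f^b(i/T)$ and $j_i^b=T\int_{(i-1)/T}^{i/T}j^b(r)\,dr$. We evaluate the functionals on these functions before making them polynomial.

- **Err.** We have $f_i^b\ge0$, and $e_i^b=0$ by (5). Moreover $f_0^b=P_{2\tau}g_b$, and the spectral theorem gives $\|P_{2\tau}g_b-g_b\|\le\sqrt{2\tau}\|\nabla g_b\|$. By (2), $\mathrm{Err}\le\xi$.
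- **Leak and Drift.** The array $u$ is the density of $(S_1,Y',Z')$. The same Markov kernel takes $R$ to $S_1$ and $X$ to $S_0$. By data processing, Leak does not increase. Drift increases by at most the distance between the laws of $(S_0,Y')$ and $(X,Y')$, which is at most $\sum_b\|f_0^b-g_b\|_1\le\xi$.
- **CovErr.** Here $m_b=\mathbb E[S_1-S_0;\beta=b]$, and $|S_1-S_0-\Delta|\le\varepsilon/\Lambda$ by (2) and (3). So CovErr changes by $O(\varepsilon)$.
- **Loss.** For a row $w$ of $W$, reversibility gives $\mathbb E(w\cdot(S_0-X))^2=2\langle w\cdot x,(1-P_{2\tau})\,w\cdot x\rangle\le4\tau|w|^2$. Hence $\mathbb E|W(S_1-R)|\le2\Lambda\sqrt\tau+\varepsilon\le2\varepsilon$.
- **Dist.** For every bounded measurable field $v$,
$$\mathbb E\big[2v\cdot j^b(r)-|v|^2f^b(r)\big]=\mathbb E\big[2v(S_r)\cdot\dot S_r-|v(S_r)|^2;\beta=b\big]\le\mathbb E\big[|\dot S_r|^2;\beta=b\big].$$
Thus $\sum_b\mathbb EA(f^b(r),j^b(r))\le\mathbb E|\Delta|^2+\varepsilon$ by (2) and (3). By convexity in $j$ and the Lipschitz bound on $f^b(r)$, discretizing time adds at most $C/T$. Choose $T$ so that this is at most $\varepsilon$.

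*Polynomials.* The functions $f_i^b,j_i^b$ inherit (4). By Lemma 2(i), the five criteria and Err are $C$-Lipschitz in their $H^1$ norms, uniformly in $K$. Apply Lemma 3 with $s$ small enough that each changes by at most $\xi$. This gives $k\le C$ and $M=2M_1$. $\square$

**Step 4: From plans to erasers.**

**Lemma 5.** *Fix an absolute constant $c\ge1$. There is $K\le C$ with the following property. Any plan with criteria at most $t+c\varepsilon$, $\mathrm{Size}\le cM$ and $\mathrm{Err}\le c\xi$ defines an eraser that meets $t+O(\varepsilon)$, satisfies $|R-X|\le B$, and takes $d^C$ operations.*

*Proof.* Lemma 2(ii) gives $\|\nabla e_i^b\|\le(2\sqrt{\Lambda k}+\Lambda(k+1))\,cM$, which does not depend on $K$. By Lemma 1, we can choose $K\le C$ so that $\sum_{b,i}\|e_i^b-\Pi_Ke_i^b\|\le\xi$. Therefore

$$\sum_{b,i}\|e_i^b\|_1=O(\xi).\tag{6}$$

*The eraser.* Take a mesh $h>0$ such that $N=1/(Th^2)$ is an integer. On input $X$, draw its tag. We suppress the superscript $b$. For each coordinate $l$, define

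$$a_{i,l}^\pm=\tfrac14(1\pm j_{i,l})^2,\qquad\bar a=\sum_{i,l,\pm}a_{i,l}^\pm,\qquad F^{(iN)}=(f_i)_++h\bar a .$$

Then $a_{i,l}^+-a_{i,l}^-=j_{i,l}$, $\bar a>0$ and $\mathbb E\bar a\le Cd$. Define the other $F^{(n)}$, $0\le n\le NT$, by linear interpolation in $n$.

Run a walk from $x_0=X$ for $NT=h^{-2}$ steps. At a step $n$ with $(i-1)N\le n<iN$, move from $x$ to $x\pm h\mathbf e_l$ with probability

$$h\,a_{i,l}^\pm(x)/F^{(n)}(x),$$

and otherwise stay. These probabilities sum to at most one, because $F^{(n)}\ge h\bar a$. Put $\Delta=x_{NT}-X$. Return $R=X+\Delta$ if $|\Delta|\le B$, and $R=X$ otherwise. None of this requires $V$.

*One step.* Let $\mathcal K_n$ be the kernel of step $n$, and let $\nu_n=F^{(n)}\mu$. By Taylor's formula, the Lebesgue density of $\nu_n\mathcal K_n-\nu_n$ is

$$h\sum_{l,\pm}\big[(a_{i,l}^\pm\rho)(x\mp h\mathbf e_l)-(a_{i,l}^\pm\rho)(x)\big]=h^2\rho\,\nabla^*j_i+\mathrm{rem},$$

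with $\int|\mathrm{rem}|\,dx\le\frac{h^3}2\sum_{l,\pm}\int|\partial_l^2(a_{i,l}^\pm\rho)|\,dx$. Write $a_{i,l}^\pm=q^2$, and use primes for $\partial_l$. Then

$$(q^2\rho)''/\rho=2q'^2+2qq''-4q'(qV')+(qV')^2-q^2V'',\qquad qV'=\nabla^*(q\mathbf e_l)+q'.$$

By Lemma 2, the first expression has $L^1(\mu)$ norm at most $C\|q\|^2$. Hence $\int|\mathrm{rem}|\,dx\le Cdh^3$. On the other hand,

$$F^{(n+1)}-F^{(n)}-h^2\nabla^*j_i=\frac1N\big(e_i+(f_i)_--(f_{i-1})_-\big).$$

Write $\|\cdot\|_{\rm m}$ for the total variation norm of a signed measure. Summing over steps and tags, and using (6), gives

$$\zeta:=\sum_b\Big(\|g_b\mu-\nu_0^b\|_{\rm m}+\sum_n\|\nu_n^b\mathcal K_n^b-\nu_{n+1}^b\|_{\rm m}+\|\nu_{NT}^b-f_T^b\mu\|_{\rm m}\Big)\le O(\xi)+Cdh .$$

Choose $h$ of order $1/d$, small enough that this term $Cdh$ and the one below are at most $\xi^2$. Then $\zeta=O(\xi)$, and the walk has at most $Cd^2$ steps.

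*Comparison with the plan.* For the analysis only, we kill the walk at random. At each time $n$, given its position and tag, kill it with the probability that reduces its surviving law to the minimum of that law and $\nu_n^b$. Since the surviving law at time $n$ is at most $\nu_n^b$, the mass killed at time $n+1$ is at most $\|\nu_n^b\mathcal K_n^b-\nu_{n+1}^b\|_{\rm m}$.

Let $\Omega$ be the event of survival to the end, and put $\tilde\nu_n^b=\mathbb P(x_n\in\cdot\,,\beta=b,\Omega)$. The total mass of $\sum_b\nu_n^b$ is at most $1+\zeta$. Therefore

$$\mathbb P(\Omega^c)\le\zeta,\qquad\tilde\nu_n^b\le\nu_n^b,\qquad\sum_b\|\nu_n^b-\tilde\nu_n^b\|_{\rm m}\le2\zeta.\tag{7}$$

*Distortion.* The conditional mean of step $n$ is $h^2v_n(x_n)$, where $v_n=j_i/F^{(n)}$. So

$$\Delta=h^2\sum_nv_n(x_n)+\mathcal M,$$

where $\mathcal M$ is a sum of martingale differences. Their conditional second moments are at most $h^3\bar a/F^{(n)}$. Stopping at the killing time gives

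$$\mathbb E[|\mathcal M|^2;\Omega]\le h\sum_b\mathbb E\bar a^b\le Cdh\le\xi^2 .$$

Let $\psi(v)=A(1,v)$. It equals $|v|^2$ for $|v|\le B$, and $2B|v|-B^2\ge B|v|$ otherwise. For $F>0$ we have $F\psi(j/F)=A(F,j)$. Also $F^{(n)}\ge\min(f_{i-1},f_i)$. Jensen's inequality, the Lipschitz bound on $\psi$ and (7) give

$$\mathbb E[\psi(\Delta);\Omega]\le h^2\sum_{b,n}\int\psi(v_n^b)\,d\nu_n^b+2B\xi\le\mathrm{Dist}(\pi)+2\varepsilon.\tag{8}$$

Hence $\mathbb E|R-X|^2\le\mathrm{Dist}(\pi)+2\varepsilon+B^2\zeta\le t_1+O(\varepsilon)$.

*The other criteria.* The right side of (8) is $O(D)$. Thus

$$\mathbb E\big[|\Delta|;\,|\Delta|>B,\ \Omega\big]=O(D/B)=O(\varepsilon),\tag{9}$$

and the event in (9) also has probability $O(\varepsilon)$. With (7), this gives

$$\sum_b\big\|\mathbb P(R\in\cdot\,,\beta=b)-f_T^b\mu\big\|_{\rm m}=O(\varepsilon).$$

So Leak, Loss and Drift are within $O(\varepsilon)$ of their values for the plan.

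For CovErr, note that $m_b=h^2\sum_n\int v_n^b\,d\nu_n^b$ and $|v|\le B+\psi(v)/B$. We separate the contributions of $\Omega^c$, the event in (9), the martingale, and the measures $\nu_n^b-\tilde\nu_n^b$. This gives

$$\sum_b\big|\mathbb E[R-X;\beta=b]-m_b\big|\le B\zeta+O(\varepsilon)+\xi+\Big(2B\zeta+\frac{\mathrm{Dist}(\pi)}B\Big)=O(\varepsilon).$$

Since $\mathrm{Cov}(R-X,Y')=\sum_b\mathbb E[R-X;\beta=b]\,(b_Y-p_Y)^\top$, the lemma follows. $\square$

**Step 5: Solving the program from samples.** Let $\Psi(\pi)$ be the maximum of $\mathrm{Err}(\pi)/\xi$, $\mathrm{Size}(\pi)/M$, and the quantities $(\text{criterion}_s(\pi)-t_s)/\varepsilon$ for finite $t_s$. This function is convex. By Lemma 4, if $t$ is feasible then $\min\Psi\le c_0$, for an absolute constant $c_0$. Choose $K$ by Lemma 5 with $c=c_0+3$. By Lemma 2(iii), we may restrict the at most $d^C$ coefficients to a ball of radius $d^C$.

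Let $\phi$ be the vector of monomials of degree at most $K$, and let $\Gamma=\mathbb E\phi\phi^\top$. Then

$$\|\Pi_Ke_i^b\|=\Big|\Gamma^{-1/2}\,\mathbb E\big[(f_i^b-f_{i-1}^b)\phi-T^{-1}(\nabla\phi)\,j_i^b\big]\Big|.$$

So $\Psi$ depends on $\mu$ only through expectations of known functions. Replace these by averages over $n$ fresh samples, and call the resulting convex function $\hat\Psi$.

The terms $\|\Pi_Ke_i^b\|$, Size and CovErr depend only on $p$ and on $d^C$ moments. The eigenvalues of $\Gamma$ lie in $[d^{-C},d^C]$. Chebyshev's inequality therefore controls their errors uniformly on the ball, along with the effect of estimating $p$ in Leak.

Every other term averages a function that is $C|\phi(x)|$-Lipschitz in the coefficients and bounded at the zero plan. The bracketing bound for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) bounds its expected uniform error by $d^C/\sqrt n$. With $n=(d/\delta)^C$, it follows that with probability $1-\delta/2$, we have $|\hat\Psi-\Psi|\le1$ on the ball and $\hat\Psi$ is $d^C$-Lipschitz.

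Projected subgradient descent finds a plan $\hat\pi$ within 1 of the minimum of $\hat\Psi$ in $d^C$ iterations. If $\hat\Psi(\hat\pi)\le c_0+2$, return its eraser. Otherwise return "infeasible".

If $t$ is feasible, the test succeeds. Whenever it succeeds, $\Psi(\hat\pi)\le c_0+3$, so Lemma 5 and Step 1 show that the eraser meets $t+O(\varepsilon)$ for the true labels.

Finally, fix $\Lambda,D,m$. The quantities $k_0$, $N_0$, $1/\tau$ and the number of tags are polynomial in $1/\varepsilon$. The quantities $M,T,k,K$ are at most exponential in such a polynomial. All exponents of $d$ above are polynomial in $k_0$, $K$ and the logarithms of these constants. This gives the stated bound on $C$. $\square$

### A.3 Proofs of the corollaries

*Corollary 1.* We first construct a competitor. Let $\hat Y$ be any randomized classifier of $X$ such that $\mathrm{Law}(\hat Y,Z)$ is within $\lambda$ of the product of its marginals. Draw a tag $\beta$ as in Step 1, but from the true $\eta$ and with $N_0=\lceil m/\varepsilon^2\rceil$. Conditionally on $(\beta,\hat Y)$, couple $X$ optimally to a variable $R_0$ with law $\mu$.

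Talagrand's (1996) inequality $W_2^2(\nu,\gamma_1)\le2\,\mathrm{KL}(\nu\|\gamma_1)$ passes to Lipschitz images. By (BP2),

$$\mathbb E|R_0-X|^2\le C(\Lambda)\,I(X;\beta,\hat Y)\le C(\Lambda)\log\big(m(N_0+1)^m\big)\le D_0 .$$

The variable $R_0$ is independent of $(\beta,\hat Y)$, and hence of $(\hat Y,Z')$. We can couple $Z'$ to $Z$ with error at most $\varepsilon/2$. So the pair $(R_0,\hat Y)$ has leakage at most $\lambda+\varepsilon$.

For (a), take $\hat Y$ constant. The budget $t_1=D_0$, $t_2=\varepsilon$ is then feasible. Run Theorem 1 with $t_2=\varepsilon$ and with $t_1$ increasing on a grid of spacing $\varepsilon$, and keep the first eraser returned. For (b), do the same with $t_2=t_3=0$ and $t_1\le D+1$.

For (c), take $\hat Y$ with error at most $\mathrm{err}^*(\lambda)+\varepsilon$, which is possible by data processing. Overwrite the first $|\mathcal Y|$ coordinates of $R_0$ with $2\hat Y$. This adds at most $C(\Lambda)m$ to the distortion. Let $W$ select these coordinates, enlarging $\Lambda$ in Theorem 1 if needed, and let $\ell(v,y)=\min(1,|v-2y|)$. The competitor has $\mathrm{Loss}=\mathbb P(\hat Y\ne Y)$. For any eraser, Loss bounds the error of the classifier $\arg\max WR$. Now search over $t_4$ on a grid.

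In each case the number of runs is independent of $d$. Rescaling $\varepsilon$ and $\delta$ and enlarging $C_\Lambda$ finishes the proof. $\square$

*Corollary 2.* Let $X=X_0+\sigma G$. Its potential is smooth, with $\nabla^2V=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}(X_0\mid X)$. By (BP1) with $L=0$, we have $\frac12I\preceq\nabla^2V\preceq\sigma^{-2}I$. In particular $\mathrm{Cov}(X_0\mid X)\preceq\sigma^2I$. Moreover,

$$\nabla\eta_{yz}=\sigma^{-2}\,\mathrm{Cov}\big(X_0,\mathbf 1\{Y=y,Z=z\}\mid X\big).$$

Hence $|\nabla\eta_{yz}|^2\le\eta_{yz}/\sigma^2$ and $|\nabla\eta|\le1/\sigma$. This proves regularity. Apply Corollary 1(a) to $X$ and use the triangle inequality. $\square$

### A.4 Proof of Theorem 2

Constants here depend on $k$ and $D$. Put $\Theta(x)=(x/\sqrt d)^{\otimes k}$, let $w$ be a standard Gaussian tensor, and let $f_w(x)=\sin\langle w,\Theta(x)\rangle$. Define $Z\in\{\pm1\}$ by

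$$\mathbb E[Z\mid X]=f_w(X)/\sqrt k .$$

Since $k$ is odd, $\mathbb EZ=0$. Also $\mathbb E_w\|\nabla f_w\|^2\le\mathbb E|\nabla\Theta|^2=k+o(1)$ and $\|\nabla\eta\|^2=\|\nabla f_w\|^2/(2k)$. By Markov's inequality, the law is 3-regular with probability at least $0.9$ over $w$.

Fix an eraser with $\mathrm{Dist}\le D$. Let $\Omega$ be the event that $|X|\le2\sqrt d$ and $|R-X|\le10\sqrt D$. Then $\mathbb P(\Omega^c)\le0.01+o(1)$. Put

$$J(w)=\mathbb E[f_w(X)f_w(R);\Omega].$$

We have

$$\mathbb E_wf_w(x)f_w(r)=\tfrac12\big(e^{-|\Theta(x)-\Theta(r)|^2/2}-e^{-|\Theta(x)+\Theta(r)|^2/2}\big).$$

Since $|X|^2/d\to1$ in probability, $\mathbb E_wJ\ge0.99\,(1-e^{-2})/2-o(1)>0.4$, uniformly over such erasers.

For an independent copy $(X',R')$ with event $\Omega'$, we have $|R\cdot R'|\le|X\cdot X'|+C\sqrt d$ on $\Omega\cap\Omega'$. Therefore

$$\big|\mathbb E[\Theta(R)\Theta(R)^\top;\Omega]\big|^2=\mathbb E\big[(R\cdot R'/d)^{2k};\Omega\cap\Omega'\big]\le Cd^{-k},$$

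and the same bound holds with $X$ in place of $R$. It follows that

$$|\nabla J|\le\sup_{|v|=1}\mathbb E\big[|\langle v,\Theta(X)\rangle|+|\langle v,\Theta(R)\rangle|;\Omega\big]\le Cd^{-k/4}.$$

Gaussian concentration gives $\mathbb P_w(J<0.3)\le\exp(-cd^{k/2})$. When $J\ge0.3$, the adversary $f_w$ shows that

$$\mathrm{Leak}\ge\tfrac12\,\mathbb E[Zf_w(R)]\ge\frac{0.3-0.02}{2\sqrt k}>\frac1{10\sqrt k}.$$

Now condition on the $n$ sampled embeddings and on the algorithm's randomness. These are independent of $w$, and the labels then select one of at most $2^n$ erasers. By a union bound, the success probability averaged over $w$ is at most $2^n\exp(-cd^{k/2})$. By hypothesis it is at least $0.45$. Hence $n\ge c'd^{k/2}$. $\square$
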